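# Exact Step-Size Conditions for the Hybrid Gradient-Projection Algorithm with Pseudoconvex Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hybrid gradient-projection algorithm of Ceng and Wen converges strongly to a prescribed common solution of a convex minimization problem, a generalized mixed equilibrium problem, and a fixed point problem on a bounded closed convex subset of a Hilbert space. We determine which step sizes $\lambda_n$ preserve this conclusion when the objective is only pseudoconvex, with Lipschitz gradient, on a uniform neighborhood of that set. For steps bounded away from zero, the conclusion fails already in the plane. Suppose that the steps are nonincreasing and that the reciprocals of the viscosity parameters $\alpha_n$ have bounded increments. Under standard conditions on the other parameters, the conclusion holds for all problems whose gradient is demiclosed at zero (which is automatic in finite dimensions) if and only if $\alpha_n=o(\lambda_n)$ and $\lambda_n=O(\alpha_n^{1/2})$. It holds for all problems with an error bound of order $m\ge1$ if and only if $\alpha_n=o(\lambda_n)$ and $\lambda_n=o(\alpha_n^{(m-1)/(2m-1)})$. Both upper limits are forced by a linear-fractional objective on the three-dimensional cube.

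## 1. Introduction

Throughout, $C$ is a nonempty bounded closed convex subset of a real Hilbert space $H$, and $P_C$ is the metric projection onto $C$. We fix $\alpha>0$ and $k\in[0,1)$. We consider an $\alpha$-inverse strongly monotone mapping $F:C\to H$, a $k$-strict pseudocontraction $S:C\to C$, and a $\rho$-contraction $Q:C\to C$ with $\rho<1$. Thus, for $x,y\in C$,

$$
\begin{gathered}
\langle Fx-Fy,x-y\rangle\ge\alpha\|Fx-Fy\|^2,\qquad \|Qx-Qy\|\le\rho\|x-y\|,\\
\|Sx-Sy\|^2\le\|x-y\|^2+k\|(I-S)x-(I-S)y\|^2 .
\end{gathered}
$$

Let $\varphi:C\to\mathbf R$ be convex and lower semicontinuous. Let $\Theta:C\times C\to\mathbf R$ satisfy $\Theta(x,x)=0$ and $\Theta(x,y)+\Theta(y,x)\le0$. Assume that $\Theta$ is weakly upper semicontinuous in its first variable, and convex and lower semicontinuous in its second. We write GMEP for the set of $x\in C$ solving the generalized mixed equilibrium problem

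$$
\Theta(x,y)+\varphi(y)-\varphi(x)+\langle Fx,y-x\rangle\ge0,\quad\forall y\in C.
$$

Given a differentiable function $f$, let $\Omega$ be its set of minimizers over $C$. We assume that

$$
\Sigma:=\operatorname{Fix}(S)\cap\Omega\cap\mathrm{GMEP}\ne\emptyset .
$$

In all cases below $\Sigma$ is closed and convex, and $x^*$ denotes the unique fixed point of $P_\Sigma Q$.

Building on Xu's hybrid gradient-projection method [2], Ceng and Wen [1] proposed the following algorithm for computing $x^*$ from any $x_0\in C$:

$$
\begin{gathered}
\Theta(z_n,y)+\varphi(y)-\varphi(z_n)+\langle Fx_n,y-z_n\rangle+\frac1{r_n}\langle y-z_n,z_n-x_n\rangle\ge0,\quad\forall y\in C,\\
v_n=P_C(z_n-\lambda_n\nabla f(z_n)),\qquad y_n=\alpha_nQx_n+(1-\alpha_n)v_n,\\
x_{n+1}=\beta_nx_n+\gamma_nv_n+\delta_nSy_n .
\end{gathered}\tag{1.1}
$$

Here $z_n\in C$ and $\lambda_n>0$. The following conditions are always in force:

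- (C1) $r_n\in(0,2\alpha]$ and $0<\liminf r_n\le\limsup r_n<2\alpha$;
- (C2) $\beta_n,\gamma_n,\delta_n\ge0$, $\beta_n+\gamma_n+\delta_n=1$, $(\gamma_n+\delta_n)k\le\gamma_n$, $\liminf\beta_n>0$, and $\liminf\delta_n>0$;
- (C3) $\alpha_n\in(0,1]$, $\alpha_n\to0$, and $\sum\alpha_n=\infty$.

We say that (1.1) *solves* a problem if $\{x_n\}$, $\{y_n\}$, and $\{z_n\}$ converge strongly to $x^*$ for every $x_0\in C$.

**Theorem 1.1** (see [1, Theorem 3.2]). *Let $f$ be convex with $L$-Lipschitz gradient, and let $\rho<1/2$. Suppose that $\lambda_n\le2/L$, that $0<\liminf\lambda_n\le\limsup\lambda_n<2/L$, and that $\gamma_n<(1-2\rho)\delta_n$. If the consecutive differences of $\lambda_n$, $r_n$, and $\gamma_n/(1-\beta_n)$ tend to zero, then (1.1) solves the problem.*

We ask how far convexity can be weakened in this theorem. A differentiable function is *pseudoconvex* [3] on an open convex set $U$ if

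$$
\langle\nabla f(x),y-x\rangle\ge0\ \Longrightarrow\ f(y)\ge f(x),\quad\forall x,y\in U.
$$

This class includes the standard objectives of fractional programming. For such functions, $\Omega$ is still the fixed point set of $P_C(I-\lambda\nabla f)$. For minimization alone, gradient and gradient-projection methods converge under generalized convexity without diminishing steps [4–6]. One might therefore expect Theorem 1.1 to carry over.

Common-solution problems with pseudomonotone data have been treated by extragradient steps [7] and by diminishing steps [8]. For monotone or nonsmooth convex problems, the combination of diminishing steps with regularization goes back to Bakushinskii and Polyak [9]; see also Maingé [10]. In our notation, the classical regime is $\lambda_n^2=o(\alpha_n)$ and $\alpha_n=o(\lambda_n)$. The closest sharpness results that we know are those of Sulaver [11], who determined how *small* the resolvent parameter of a viscosity method may be, relative to $\alpha_n$, for monotone problems.

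Call a problem *admissible* if its data are as above and, for some $\varepsilon>0$, the function $f$ is pseudoconvex with Lipschitz gradient on $U=\{x:\operatorname{dist}(x,C)<\varepsilon\}$. We study two classes of admissible problems. The first is defined by demiclosedness of the gradient at zero:

$$
u_n\in C,\quad u_n\rightharpoonup u,\quad\nabla f(u_n)\to0\quad\Longrightarrow\quad\nabla f(u)=0.\tag{D}
$$

For the second, let $J_rx$ be the point produced by the first line of (1.1) when $x_n=x$ and $r_n=r$. Put $g(x)=\inf_{q\in\Sigma}\langle\nabla f(x),x-q\rangle$. A problem has an *error bound of order* $m\ge1$ if, for some $\kappa>0$,

$$
\operatorname{dist}(x,\Sigma)^m\le\kappa\big(\|x-Sx\|+\|x-J_\alpha x\|+g(x)\big),\quad\forall x\in C.\tag{E$_m$}
$$

Finally, we use the regularity condition

$$
\lambda_{n+1}\le\lambda_n\quad\text{and}\quad\left|\frac1{\alpha_{n+1}}-\frac1{\alpha_n}\right|\le A\quad\text{for all }n\text{ and some }A>0.\tag{R}
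$$

**Theorem 1.2.** *Fix parameter sequences satisfying (C1)–(C3) and (R).*

*(a) Algorithm (1.1) solves every admissible problem satisfying (D) if and only if*

$$
\alpha_n=o(\lambda_n)\quad\text{and}\quad\lambda_n=O(\alpha_n^{1/2}).\tag{1.2}
$$

*(b) Let $m\ge1$. Algorithm (1.1) solves every admissible problem satisfying $(\mathrm E_m)$ if and only if*

$$
\alpha_n=o(\lambda_n)\quad\text{and}\quad\lambda_n=o\big(\alpha_n^{(m-1)/(2m-1)}\big).\tag{1.3}
$$

These results relate to earlier work as follows.

- (i) Theorem 1.1 fails for pseudoconvex objectives under every choice of parameters that it permits. Either the fixed point constraint or the equilibrium constraint alone can drive every orbit away from the unique common solution (Proposition 4.1).
- (ii) The classical restriction $\lambda_n^2=o(\alpha_n)$ has the right exponent even for smooth objectives, but the exact condition is $\lambda_n^2=O(\alpha_n)$, with an arbitrary constant. At this endpoint the factor $1-c\alpha_n+M\lambda_n^2$ in the usual distance estimate can exceed one, so a different argument is needed.
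- (iii) The requirement $\alpha_n=o(\lambda_n)$ is of the kind found in [11]. The new thresholds are the *upper* limits on $\lambda_n$.
- (iv) Sufficiency in (a) does not use (R). Neither part requires $\rho<1/2$ or $\gamma_n<(1-2\rho)\delta_n$.

The negative results concern algorithm (1.1), and do not apply to other methods such as extragradient schemes. We do not know whether (D) can be omitted from (a) in infinite dimensions.

## 2. Preliminaries

In Sections 2 and 3 the problem is admissible, $L$ is a Lipschitz constant of $\nabla f$ on $U$, and $f_*=\min_Cf$. We write $t^+=\max\{t,0\}$. If $u_n\rightharpoonup u$, then

$$
\|u_n-w\|^2=\|u_n-u\|^2+\|u-w\|^2+o(1),\quad\forall w\in H.\tag{2.1}
$$

By [12] (see also [1, Lemma 2.1]), for each $r>0$ and $x\in H$ there is a unique $z=T_rx\in C$ with

$$
\Theta(z,y)+\varphi(y)-\varphi(z)+r^{-1}\langle y-z,z-x\rangle\ge0,\quad\forall y\in C,
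$$

and $T_r$ is firmly nonexpansive. Hence $J_r=T_r(I-rF)$ has fixed point set GMEP and is nonexpansive for $r\le2\alpha$. The next estimates are standard.

**Lemma 2.1.** *For $x\in C$, $q\in\mathrm{GMEP}$, and $r,s>0$,*

$$
\|J_rx-q\|^2\le\|x-q\|^2-\Big(1-\frac r{2\alpha}\Big)\|x-J_rx\|^2,\qquad
\|x-J_sx\|\le\Big(1+\frac sr\Big)\|x-J_rx\| .
$$

*Proof.* Put $z=J_rx$ and $w=Fx-Fq$. Firm nonexpansiveness of $T_r$ gives

$$
\langle x-z,z-q\rangle\ge r\langle w,z-q\rangle\ge r\alpha\|w\|^2-r\|w\|\|x-z\|\ge-\frac r{4\alpha}\|x-z\|^2,
$$

which is the first assertion. Next put $a=x-J_rx$ and $b=x-J_sx$. Adding the inequalities that define $J_rx$ and $J_sx$ gives $\langle b-a,a/r-b/s\rangle\ge0$. Hence $\|b\|^2\le(1+s/r)\|a\|\|b\|$. $\square$

**Proposition 2.2** (see [13, Proposition 2.1]). *A strict pseudocontraction $T:C\to C$ is Lipschitz continuous and has a closed convex fixed point set. If $u_n\rightharpoonup u$ and $u_n-Tu_n\to0$, then $Tu=u$.*

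A pseudoconvex function has convex sublevel sets [3]. Hence $\Omega$ is closed and convex, $f$ is weakly lower semicontinuous on closed convex subsets of $U$, and

$$
f(y)\le f(z)\ \Longrightarrow\ \langle\nabla f(z),y-z\rangle\le0,\quad\forall y,z\in U.\tag{2.2}
$$

In particular, $g\ge0$ on $C$. The next lemma uses the familiar device of placing a ball inside a sublevel set; compare Kiwiel [14].

**Lemma 2.3.** *Let $q\in\Omega$, $z\in C$, and $0\le s<\varepsilon$. If $s\|\nabla f(q)\|+Ls^2/2\le f(z)-f_*$, then*

$$
\langle\nabla f(z),z-q\rangle\ge s\|\nabla f(z)\| .
$$

*Proof.* For every unit vector $w$ we have $f(q+sw)\le f(z)$. Apply (2.2) and maximize over $w$. $\square$

For $z,v\in C$ and $q\in\Sigma$, Lipschitz continuity gives

$$
\langle\nabla f(z),v-q\rangle\ge g(v)-L\|z-v\|\|v-q\| .\tag{2.3}
$$

The following lemma replaces the distance $\|v-q\|$ in the error term by the distance from $q$ to a *weak* limit. This is what allows us to reach the endpoint of (1.2) in infinite dimensions.

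**Lemma 2.4.** *Let $q,q'\in\Omega$ and $z_j,v_j\in C$. If $z_j\rightharpoonup q'$ and $z_j-v_j\to0$, then*

$$
\langle\nabla f(z_j),v_j-q\rangle\ge-\big(L\|q-q'\|+o(1)\big)\|z_j-v_j\| .
$$

*Proof.* We first show that, for $z,v\in C$ with $d=\|z-v\|<\varepsilon$,

$$
\langle\nabla f(z),v-q\rangle\ge-d\big(\|\nabla f(q)\|-\|\nabla f(z)\|\big)^+-Ld^2.\tag{2.4}
$$

Put $P=\langle\nabla f(z),z-v\rangle$. The left side of (2.4) equals $\langle\nabla f(z),z-q\rangle-P$. If $P\le Ld^2$, then (2.4) follows from (2.2). Otherwise set

$$
B=\max\{\|\nabla f(q)\|,\|\nabla f(z)\|\}>0,\qquad s=\frac{P-Ld^2}{B}\in(0,d].
$$

Then

$$
s\|\nabla f(q)\|+\frac L2s^2\le P-\frac L2d^2\le f(z)-f(v)\le f(z)-f_* .
$$

By Lemma 2.3, the left side of (2.4) is at least

$$
s\|\nabla f(z)\|-P=-s\big(B-\|\nabla f(z)\|\big)-Ld^2 .
$$

This proves (2.4).

To prove the lemma, it suffices to consider subsequences along which $f(z_j)$ converges. If the limit exceeds $f_*$, then Lemma 2.3 applies with $s=\|z_j-v_j\|$ for large $j$ and gives $\langle\nabla f(z_j),v_j-q\rangle\ge0$.

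Suppose that $f(z_j)\to f_*$. For a unit vector $w$ and $0<t<\varepsilon$, weak lower semicontinuity on $C+tw$ gives

$$
f_*+t\langle\nabla f(q'),w\rangle-\frac L2t^2\le f(q'+tw)\le\liminf_jf(z_j+tw)\le f_*+t\liminf_j\|\nabla f(z_j)\|+\frac L2t^2 .
$$

Letting $t\to0$ and maximizing over $w$, we get $\|\nabla f(q')\|\le\liminf_j\|\nabla f(z_j)\|$. Therefore

$$
\|\nabla f(q)\|-\|\nabla f(z_j)\|\le L\|q-q'\|+o(1),
$$

and (2.4) completes the proof. $\square$

**Remark 2.5.** Condition (D) holds if $C$ is compact or $\nabla f$ is weakly sequentially continuous. It also holds if $f=f_1/f_2$, where $f_1$ is convex and $f_2$ is continuous, affine, and positive on $U$. In that case

$$
f_2(y)\big(f(y)-f(u_n)\big)\ge f_2(u_n)\langle\nabla f(u_n),y-u_n\rangle\to0,\quad\forall y\in U,
$$

so the weak limit $u$ minimizes $f$ over $U$.

Regarding $(\mathrm E_m)$, the function $g$ dominates a positive multiple of $f-f_*$ if $f$ is convex or, by Lemma 2.3, if $\inf_C\|\nabla f\|>0$. In these cases $(\mathrm E_m)$ follows from the usual Hölder error bound with $f-f_*$ in place of $g$.

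## 3. Strong Convergence Theorems

Fix $\delta>0$ such that $\delta_n\ge\delta$ for large $n$. The letters $c$ and $M$ denote positive constants that may change from line to line. They do not depend on $n$ or on a reference point $q\in\Sigma$. Inequalities are asserted for all sufficiently large $n$. Put

$$
\theta_n=\frac{\delta_n}{1-\beta_n}\in[\delta,1-k],\qquad w_n=(1-\theta_n)v_n+\theta_nSy_n,
$$

so that $x_{n+1}=\beta_nx_n+(1-\beta_n)w_n$. Define

$$
e_n=\alpha_n+\|x_n-z_n\|+\|z_n-v_n\|+\|x_n-w_n\|,\qquad R_n=e_n^2+\lambda_ng(v_n),\qquad D_n=\operatorname{dist}(x_n,\Sigma).
$$

We have $\|y_n-v_n\|\le M\alpha_n$ and $\|v_n-Sy_n\|=\|v_n-w_n\|/\theta_n\le Me_n$. Lemma 2.1 and the Lipschitz continuity of $S$ and $J_\alpha$ now give

$$
\|v_n-Sv_n\|+\|v_n-J_\alpha v_n\|\le Me_n.\tag{3.1}
$$

**Lemma 3.1.** *Suppose that $\lambda_n\to0$. For $q\in\Sigma$, put*

$$
\Delta_n(q)=\|x_{n+1}-q\|^2-\|x_n-q\|^2,\qquad V_n(q)=\langle Qq-q,x_n-q\rangle-(1-\rho)\|x_n-q\|^2 .
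$$

*Then, for all large $n$ and all $q\in\Sigma$,*

$$
\Delta_n(q)\le-ce_n^2-2(1-\beta_n)\lambda_n\langle\nabla f(z_n),v_n-q\rangle+2\delta_n\alpha_nV_n(q)+M\alpha_n^2,\tag{3.2}
$$

$$
\Delta_n(q)\le-cR_n+2L\lambda_ne_n\|x_n-q\|+2\delta_n\alpha_nV_n(q)+M\alpha_n^2.\tag{3.3}
$$

*Proof.* Lemma 2.1 and the projection inequality give

$$
\|v_n-q\|^2\le\|x_n-q\|^2-c\|x_n-z_n\|^2-\|z_n-v_n\|^2-2\lambda_n\langle\nabla f(z_n),v_n-q\rangle .
$$

Since $\langle Qx_n-x_n,x_n-q\rangle\le V_n(q)$ and $C$ is bounded,

$$
\|y_n-q\|^2\le\|v_n-q\|^2+2\alpha_nV_n(q)+M\alpha_ne_n .
$$

Since $1-\theta_n\ge k$,

$$
\begin{aligned}
\|w_n-q\|^2&=(1-\theta_n)\|v_n-q\|^2+\theta_n\|Sy_n-q\|^2-\theta_n(1-\theta_n)\|v_n-Sy_n\|^2\\
&\le(1-\theta_n)\|v_n-q\|^2+\theta_n\|y_n-q\|^2+\theta_nk\big(\|y_n-Sy_n\|^2-\|v_n-Sy_n\|^2\big)\\
&\le\|v_n-q\|^2+2\theta_n\alpha_nV_n(q)+M\alpha_ne_n .
\end{aligned}
$$

Insert these estimates into

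$$
\|x_{n+1}-q\|^2=\beta_n\|x_n-q\|^2+(1-\beta_n)\|w_n-q\|^2-\beta_n(1-\beta_n)\|x_n-w_n\|^2 .
$$

The three negative squares contribute at most $-c(e_n-\alpha_n)^2$. Young's inequality applied to $\alpha_ne_n$ then yields (3.2). By (2.3),

$$
\langle\nabla f(z_n),v_n-q\rangle\ge g(v_n)-Le_n(\|x_n-q\|+e_n).
$$

Since $\lambda_n\to0$, inequality (3.3) follows. $\square$

Both convergence theorems rest on the following criterion.

**Lemma 3.2.** *Let $K_n\ge1$ satisfy $\lambda_n^2\le K_n\alpha_n\to0$ and $K_{n+1}\le(1+M\alpha_n)K_n$. Suppose that*

$$
\frac{R_n}{K_n\alpha_nD_n^2}\to\infty\tag{3.4}
$$

*along every subsequence on which $K_nD_n$ is bounded away from zero. Then $\{x_n\}$, $\{y_n\}$, and $\{z_n\}$ converge strongly to $x^*$.*

*Proof.* Taking $q=P_\Sigma x_n$ in (3.3) and using Young's inequality, we get

$$
D_{n+1}^2\le D_n^2-cR_n+M(\lambda_n^2D_n^2+\alpha_nD_n+\alpha_n^2).
$$

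Put $X_n=K_nD_n$ and $Z_n=K_nD_n^2$, and note that $Z_n\le MX_n$. The assumptions on $K_n$ give

$$
Z_{n+1}\le Z_n-cK_nR_n+M\alpha_n(X_n^2+X_n)+o(\alpha_n).
$$

The quotient in (3.4) equals $K_nR_n/(\alpha_nX_n^2)$. Fix $\eta>0$. For large $n$ with $X_n\ge\eta$, the third term on the right is therefore at most $\frac c2K_nR_n$. If $X_n<\eta$, it is at most $M(\eta^2+\eta)\alpha_n$. Since $\eta$ is arbitrary, after decreasing $c$ we obtain

$$
Z_{n+1}\le Z_n-cK_nR_n+o(\alpha_n).\tag{3.5}
$$

Again fix $\eta>0$. For large $n$ we always have $Z_{n+1}\le Z_n+\alpha_n$. If also $Z_n\ge\eta$, then $X_n\ge\eta/M$, so (3.4) and (3.5) give $Z_{n+1}\le Z_n-\alpha_n$. By (C3), $\limsup Z_n\le\eta$. Thus $Z_n\to0$ and $D_n\to0$, and (3.5) gives $e_n\to0$. Since $x^*=P_\Sigma Qx^*$,

$$
\langle Qx^*-x^*,x_n-x^*\rangle\le\langle Qx^*-x^*,x_n-P_\Sigma x_n\rangle\to0 .
$$

Now fix $\Lambda>0$ and put $W_n=\|x_n-x^*\|^2+\Lambda Z_n$. Add $\Lambda$ times (3.5) to (3.3) with $q=x^*$, and use

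$$
2L\lambda_ne_n\|x_n-x^*\|-c\Lambda K_ne_n^2\le\frac{M\lambda_n^2}{\Lambda K_n}\le\frac{M\alpha_n}\Lambda .
$$

Because $Z_n\to0$, the result is

$$
W_{n+1}\le(1-c\alpha_n)W_n+\alpha_n\Big(\frac M\Lambda+o(1)\Big),
$$

where $c$ and $M$ do not depend on $\Lambda$. By (C3), $\limsup\|x_n-x^*\|^2\le M/(c\Lambda)$. Letting $\Lambda\to\infty$ gives $x_n\to x^*$. The other two sequences have the same limit because $e_n\to0$. $\square$

**Theorem 3.3.** *Under (C1)–(C3) and (1.2), algorithm (1.1) solves every admissible problem satisfying (D).*

*Proof.* Choose $K\ge1$ with $\lambda_n^2\le K\alpha_n$ for all $n$. By (3.3) and Young's inequality, there is a constant $M_0$ such that

$$
\Delta_n(q)\le-cR_n+M_0\alpha_n,\quad\forall q\in\Sigma.\tag{3.6}
$$

Call a sequence of indices $n_j\to\infty$ *good* if $R_{n_j}=O(\alpha_{n_j})$. Put $\sigma_n=\sum_{i<n}\alpha_i$. The proof has four steps.

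*Step 1. Along a good sequence, every weak cluster point $u$ of $\{x_{n_j}\}$ belongs to $\Sigma$.*

Since $\alpha_n=o(\lambda_n)$, we have $e_{n_j}\to0$ and $g(v_{n_j})\to0$. We may assume that $v_{n_j}\rightharpoonup u$. By (3.1) and Proposition 2.2, $u\in\operatorname{Fix}(S)\cap\mathrm{GMEP}$.

Suppose that $f(u)>f_*$. Then $\liminf f(v_{n_j})>f_*$. As $\nabla f$ is bounded on $C$, Lemma 2.3 provides $s>0$ such that $g(v_{n_j})\ge s\|\nabla f(v_{n_j})\|$ for large $j$. Condition (D) gives $\nabla f(u)=0$. Pseudoconvexity then gives $f(u)=f_*$, a contradiction.

*Step 2. For each $\tau>0$ there is $M_\tau$ such that every interval $[t,t+\tau]$ with $t$ large contains some $\sigma_n$ with $R_n\le M_\tau\alpha_n$.*

Sum (3.6) over the indices with $\sigma_n\in[t,t+\tau]$. This gives

$$
c\sum R_n\le(\operatorname{diam}C)^2+M_0\sum\alpha_n .
$$

For large $t$ we have $\sum\alpha_n\ge\tau/2$, and the assertion follows.

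*Step 3. Every subsequence of $\{x_n\}$ that converges weakly to a point of $\Sigma$ converges strongly.*

Let $\chi$ be the supremum of $\lim_j\|x_{n_j}-q\|^2$ over all subsequences for which $x_{n_j}\rightharpoonup q\in\Sigma$ and this limit exists. Such subsequences exist by Steps 1 and 2. We must show that $\chi=0$.

Fix $\tau\in(0,1)$. The constants $c$ and $M$ below do not depend on $\tau$. By the definition of $\chi$ and (2.1), there are indices $p_j\to\infty$ such that

$$
\lim_j\|x_{p_j}-w\|^2\ge\chi-\tau^2,\quad\forall w\in H.\tag{3.7}
$$

Step 2 provides a good sequence $n_j<p_j$ with $\tau\le\sigma_{p_j}-\sigma_{n_j}\le2\tau$. Passing to a subsequence and using Step 1, we may assume that

$$
x_{n_j}\rightharpoonup q\in\Sigma,\qquad\lim_j\|x_{n_j}-q\|^2\le\chi.\tag{3.8}
$$

By (3.7) and (3.8), the sums $\sum_{n_j\le i<p_j}\Delta_i(q)$ exceed $-2\tau^2$ for large $j$. Hence there are indices $i_j\in[n_j,p_j)$ with

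$$
\Delta_{i_j}(q)\ge-2\tau\alpha_{i_j}.\tag{3.9}
$$

By (3.6), the sequence $\{i_j\}$ is good. Passing to a further subsequence, we may assume that $x_{i_j}\rightharpoonup q'\in\Sigma$ and $\|x_{i_j}-q'\|^2\to\chi'$.

Sum (3.6) over $[i_j,p_j)$ with reference point $q'$, and over $[n_j,i_j)$ with reference point $q$. Using (2.1), (3.7), and (3.8), we obtain

$$
\chi-\tau^2\le\chi'+2M_0\tau,\qquad\chi'+\|q-q'\|^2\le\chi+2M_0\tau .
$$

Consequently,

$$
\chi\le\chi'+M\tau,\qquad\|q-q'\|^2\le M\tau.\tag{3.10}
$$

Now apply (3.2) at $n=i_j$ with reference point $q$. Since $e_{i_j}\to0$, we have $z_{i_j}\rightharpoonup q'$ and $z_{i_j}-v_{i_j}\to0$. By Lemma 2.4, the sum of the first two terms on the right of (3.2) is at most

$$
-ce_n^2+2\lambda_ne_n\big(L\|q-q'\|+o(1)\big)\le\frac{K\alpha_n}c\big(L\|q-q'\|+o(1)\big)^2 .
$$

Moreover, $\lim_jV_{i_j}(q)\le M\|q-q'\|-(1-\rho)\chi'$. Divide (3.2) by $\alpha_{i_j}$ and use (3.9). In the limit,

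$$
2\delta(1-\rho)\chi'\le2\tau+M\|q-q'\|^2+M\|q-q'\| .
$$

Together with (3.10), this gives $\chi\le M\sqrt\tau$. Since $\tau$ is arbitrary, $\chi=0$.

*Step 4. The three sequences converge strongly to $x^*$.*

By Steps 1 and 3, every good sequence has a subsequence along which $D_n\to0$. Therefore $R_n/\alpha_n\to\infty$ along every subsequence on which $D_n$ is bounded away from zero. Since $\{D_n\}$ is bounded, Lemma 3.2 applies with $K_n=K$. $\square$

An error bound permits longer steps and makes (D) unnecessary.

**Theorem 3.4.** *Let $m\ge1$. Under (C1)–(C3), (R), and (1.3), algorithm (1.1) solves every admissible problem satisfying $(\mathrm E_m)$.*

*Proof.* Put $K_n=1+\lambda_n^2/\alpha_n$. Then $\lambda_n^2\le K_n\alpha_n\to0$, and (R) gives $K_{n+1}\le(1+A\alpha_n)K_n$.

Apply $(\mathrm E_m)$ at $v_n$. By (3.1) and the boundedness of $\{e_n\}$, we get $D_n^m\le M(e_n+g(v_n))$. Since $\{D_n\}$ is bounded,

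$$
R_n\ge c\min\{D_n^{2m},\lambda_nD_n^{m+1}\}.
$$

If $K_nD_n\ge\eta>0$, it follows that, for some $c_\eta>0$,

$$
\frac{R_n}{K_n\alpha_nD_n^2}\ge c_\eta\min\Big\{\frac1{\alpha_nK_n^{2m-1}},\ \frac{\lambda_n}{\alpha_nK_n^m}\Big\}.
$$

By (1.3), $\omega_n:=\lambda_n^{2m-1}/\alpha_n^{m-1}\to0$. Hence

$$
\alpha_nK_n^{2m-1}\le M(\alpha_n+\omega_n^2)\to0,\qquad\frac{\alpha_nK_n^m}{\lambda_n}\le M\Big(\frac{\alpha_n}{\lambda_n}+\omega_n\Big)\to0 .
$$

Thus (3.4) holds, and Lemma 3.2 applies. $\square$

## 4. Sharpness of the Step-Size Conditions

In this section the parameter sequences are given, and we construct problems on which they fail. Unless stated otherwise, $\Theta=0$, $\varphi=0$, and $F=0$, so that $z_n=x_n$ and $\mathrm{GMEP}=C$. All examples are finite dimensional and therefore satisfy (D). In each of them $S$ is nonexpansive and $Q$ is constant.

For points $x=(\xi,\eta)$ or $x=(\xi,\eta,\zeta)$, and any $b>0$, consider

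$$
f(x)=\frac{b\eta}{1+\xi}.\tag{4.1}
$$

This function is pseudoconvex on $\{\xi>-1\}$, because

$$
f(x')-f(x)=\frac{1+\xi}{1+\xi'}\langle\nabla f(x),x'-x\rangle .
$$

Let $C$ be the unit square or the unit cube. On the $\frac12$-neighborhood of $C$, the gradient has a Lipschitz constant proportional to $b$. The solution set is $\Omega=\{x\in C:\eta=0\}$. For $x\in C$, the first coordinate of $P_C(x-\lambda\nabla f(x))$ is

$$
\min\Big\{1,\ \xi+\frac{b\lambda\eta}{(1+\xi)^2}\Big\}.\tag{4.2}
$$

Thus a gradient step taken at height $\eta$ moves the point sideways by an amount of order $\lambda\eta$. In the examples, the additional constraint repeatedly restores the height, and these displacements accumulate.

**Proposition 4.1.** *Assume (C1)–(C3) and $\inf\lambda_n>0$. For every $b>0$ there is an admissible problem on $C=[0,1]^2$ with objective (4.1) such that $\Sigma=\{0\}$ and*

$$
\liminf_{n\to\infty}\|x_n\|\ge1/\sqrt2\quad\text{for every }x_0\in C.
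$$

*One can arrange either $\mathrm{GMEP}=C$ or $S=I$.*

*Proof.* Choose $\mu\in(0,1]$ with $4\mu\le b\inf\lambda_n$. Put

$$
G=\{x\in C:\eta\ge\mu\xi\},\qquad\pi(x)=\xi+\mu\eta,\qquad Q\equiv(1,0).
$$

For $x\in C\setminus G$ we have $P_Gx=\pi(x)(1,\mu)/(1+\mu^2)$. Hence $\pi\circ P_G=\pi$ on $C$.

Take either $S=P_G$ and $F=0$, or $S=I$ and $F=(I-P_G)/(2\alpha)$. In the second case $F$ is $\alpha$-inverse strongly monotone, $\mathrm{GMEP}=G$, and $z_n$ is a convex combination of $x_n$ and $P_Gx_n$. In both cases $\Sigma=\{0\}$, $\pi(z_n)=\pi(x_n)$, and $\pi(Sy_n)=\pi(y_n)$.

Let $u_n=\min\{1,\pi(x_n)\}$. By (4.2), $\pi(v_n)\ge u_n$. Applying $\pi$ to (1.1) gives

$$
u_{n+1}\ge u_n+\delta_n\alpha_n(1-u_n).
$$

Hence $u_n\to1$. The assertion follows from $\pi(x)\le\sqrt2\|x\|$. $\square$

Since $b$ can be arbitrarily small, the condition $\limsup\lambda_n<2/L$ of Theorem 1.1 does not exclude this example.

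From now on we assume (R). Given indices $N_j\to\infty$, write

$$
a_j=\alpha_{N_j},\qquad\ell_j=\Big\lfloor\frac1{2Aa_j}\Big\rfloor .
$$

Then $a_j\ell_j\to1/(2A)$. Since $1/a_j\le1/\alpha_0+AN_j$, we also have $N_j-\ell_j\to\infty$. By (R),

$$
\tfrac23a_j\le\alpha_n\le2a_j\quad\text{whenever }|n-N_j|\le\ell_j.\tag{4.3}
$$

Steps that are too short fail for an elementary reason; compare [11, Example 5.3].

**Proposition 4.2.** *Assume (C1)–(C3) and (R). If $\alpha_n/\lambda_n\not\to0$, then there is an admissible problem on $[0,1]$, satisfying $(\mathrm E_m)$ for every $m\ge1$, for which no orbit converges to $x^*$.*

*Proof.* Choose $N_j\to\infty$ and $B>0$ with $\lambda_{N_j}\le Ba_j$. Let $f(x)=bx$ with $b=\delta/(4B)$, and let $S=I$ and $Q\equiv1$. Then $\Sigma=\{0\}$ and $g(x)=bx$, so $(\mathrm E_m)$ holds. For large $n$,

$$
x_{n+1}\ge x_n-b\lambda_n+\delta\alpha_n(1-x_n).
$$

Suppose that $x_n\to0$. By (R) and (4.3), $x_{n+1}-x_n\ge\delta a_j/4$ for $N_j\le n<N_j+\ell_j$ and large $j$. The sum of these increments stays away from zero, a contradiction. $\square$

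We now turn to steps that are too long. Let $\psi:[0,1]\to[0,1]$ be continuous and convex, with $\psi(0)=0$ and $\psi>0$ on $(0,1]$. Its right derivative is denoted by $\psi'_+$. Consider the objective (4.1) together with

$$
C=[0,1]^3,\qquad G=\{x\in C:\eta\ge\psi(\zeta)\},\qquad S=P_G,\qquad Q\equiv(0,0,1).\tag{4.4}
$$

This problem is admissible, with $\Sigma=[0,1]\times\{0\}\times\{0\}$ and $x^*=0$. The viscosity term increases $\zeta$, the projection $S$ converts this into height, and the gradient step converts height into motion along $\Sigma$.

**Lemma 4.3.** *Assume (C1)–(C3) and (R). Suppose that $N_j\to\infty$ and $s_j\to0$ satisfy, for large $j$,*

$$
s_j\ge a_j,\qquad\psi\psi'_+\le\frac{a_j}4\ \text{ on }[0,3s_j),\qquad\lambda_{N_j}\psi(2s_j)\ge c_0a_j,\tag{4.5}
$$

*where $c_0>0$. Then no orbit for problem (4.4) converges to $x^*$.*

*Proof.* Write $x_n=(\xi_n,\eta_n,\zeta_n)$ and $y_n=(\xi'_n,\eta'_n,\zeta'_n)$. The gradient step does not change the third coordinate, so $\zeta'_n=\alpha_n+(1-\alpha_n)\zeta_n$. Moreover,

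$$
Sy_n=\big(\xi'_n,\ \max\{\eta'_n,\psi(t_n)\},\ t_n\big),
$$

where $t_n$ minimizes $(t-\zeta'_n)^2+[(\psi(t)-\eta'_n)^+]^2$ over $[0,1]$. Thus, for large $n$,

$$
\zeta_{n+1}=(1-\delta_n)\zeta_n+\delta_nt_n,\qquad\eta_{n+1}\ge\delta\psi(t_n).\tag{4.6}
$$

Let $j$ be large and $N_j-\ell_j\le n\le N_j$. If $t_n<\min\{\zeta'_n,3s_j\}$, then the right derivative of the minimized function at $t_n$ is nonnegative. This gives $\zeta'_n-t_n\le\psi(t_n)\psi'_+(t_n)\le a_j/4$. In all cases, therefore,

$$
t_n\ge\min\{\zeta'_n,3s_j\}-a_j/4 .
$$

By (4.3), and because $a_j\le s_j\le1/8$, both $\zeta'_n$ and $3s_j$ are at least $\min\{\zeta_n,2s_j\}+a_j/2$. Hence

$$
t_n\ge\min\{\zeta_n,2s_j\}+\frac{a_j}4,\qquad\zeta_{n+1}\ge\min\{\zeta_n,2s_j\}+\frac{\delta a_j}4 .
$$

Starting from $n=N_j-\ell_j$, the sequence $\zeta_n$ reaches the level $2s_j$ within $8s_j/(\delta a_j)+1=o(\ell_j)$ steps. From then until $n=N_j$, both $\zeta_n$ and $t_n$ remain at least $2s_j$. The function $\psi$ is nondecreasing and $\lambda_n\ge\lambda_{N_j}$, so (4.5) and (4.6) give

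$$
\lambda_n\eta_n\ge\delta c_0a_j\quad\text{for }N_j-\ell_j/2\le n\le N_j.\tag{4.7}
$$

Suppose that $x_n\to0$. For large $n$, the minimum in (4.2) is then attained by its second entry, and

$$
\xi_{n+1}=(1-\delta_n\alpha_n)\xi_n+(1-\beta_n-\delta_n\alpha_n)\frac{b\lambda_n\eta_n}{(1+\xi_n)^2}\ge\xi_n-\alpha_n\xi_n+\frac{\delta b}2\lambda_n\eta_n .
$$

On the range in (4.7) we have $\alpha_n\xi_n=o(a_j)$ uniformly. Hence $\xi_{n+1}-\xi_n\ge\delta^2bc_0a_j/4$ there. Since $a_j\ell_j\to1/(2A)$, the sum of these increments stays away from zero. This contradicts $\xi_n\to0$. $\square$

**Theorem 4.4.** *Assume (C1)–(C3) and (R), and let $b>0$.*

*(a) If $\lambda_n^2/\alpha_n$ is unbounded, then there is a problem of the form (4.4) for which no orbit converges to $x^*$.*

*(b) If $m\ge1$ and $\limsup\lambda_n/\alpha_n^{(m-1)/(2m-1)}>0$, then there is such a problem that also satisfies $(\mathrm E_m)$.*

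*Proof.* (a) Put $s_j=3^{-j}$ for $j\ge1$. Choose $N_j\to\infty$ so that $\{a_j\}$ is decreasing, $a_j\le s_j$, and $\lambda_{N_j}\ge3^j\sqrt{a_j}$. Define

$$
\psi(t)=\sup_{i\ge1}\sqrt{a_i}\,(t-s_i)^+ .
$$

This function is convex and $1$-Lipschitz, and it vanishes only at $0$. On $[0,3s_j]$ the terms with $i<j$ vanish, so $\psi$ is $\sqrt{a_j}$-Lipschitz there. Hence $\psi\psi'_+\le3s_ja_j\le a_j/4$ on $[0,3s_j)$ for large $j$. Also,

$$
\lambda_{N_j}\psi(2s_j)\ge\lambda_{N_j}\sqrt{a_j}\,s_j\ge a_j .
$$

Thus Lemma 4.3 applies.

(b) Choose $N_j\to\infty$ and $c_1>0$ with $\lambda_{N_j}\ge c_1a_j^{(m-1)/(2m-1)}$. Put

$$
s_j=a_j^{1/(2m-1)},\qquad\psi(t)=\mu t^m,
$$

where $\mu>0$ and $m\mu^23^{2m-1}\le1/4$. Then $s_j\ge a_j$, and $\psi(t)\psi'_+(t)=m\mu^2t^{2m-1}\le a_j/4$ for $t<3s_j$. Also $\lambda_{N_j}\psi(2s_j)\ge c_1\mu a_j$. Thus Lemma 4.3 applies again.

It remains to check $(\mathrm E_m)$. Direct computation gives $g(x)=b\eta/(1+\xi)^2\ge b\eta/4$. The function $\mu\zeta^m-\eta$ is Lipschitz on $C$ and nonpositive at $Sx$, so $\mu\zeta^m\le\eta+M\|x-Sx\|$. Finally, $\operatorname{dist}(x,\Sigma)^m\le2^m(\eta+\zeta^m)$. These three inequalities give $(\mathrm E_m)$. $\square$

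*Proof of Theorem 1.2.* Sufficiency is given by Theorems 3.3 and 3.4. Necessity is given by Proposition 4.2 and Theorem 4.4. $\square$

We close with two consequences. The first specializes Theorem 1.2 to power sequences.

**Corollary 4.5.** *Assume (C1) and (C2). Let $\alpha_n=(n+1)^{-a}$ and $\lambda_n=\lambda\alpha_n^\nu$, where $0<a\le1$, $\lambda>0$, and $\nu\ge0$. Algorithm (1.1) solves every admissible problem satisfying (D) exactly when $1/2\le\nu<1$. It solves every admissible problem satisfying $(\mathrm E_m)$ exactly when $(m-1)/(2m-1)<\nu<1$.*

The second shows that parameters which are safe for all pseudoconvex objectives slow the algorithm down even on a strongly convex one.

**Corollary 4.6.** *Assume (C1)–(C3) and (R), and suppose that (1.1) solves every admissible problem in $\mathbf R^3$. Consider $C=[0,1]$, $f(x)=x^2/2$, $S=I$, and $Q\equiv1$, with $\Theta=0$, $\varphi=0$, and $F=0$. Then every orbit satisfies*

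$$
\liminf_{n\to\infty}\sqrt n\,|x_n-x^*|>0 .
$$

*Proof.* Here $x^*=0$. By Theorem 4.4(a), $\lambda_n=O(\sqrt{\alpha_n})$. Hence there is $M$ such that, for large $n$,

$$
x_{n+1}\ge(1-M\sqrt{\alpha_n})x_n+\delta\alpha_n>0 .
$$

By (R), $\sqrt{\alpha_{n+1}}\le\sqrt{\alpha_n}+\alpha_n$ for large $n$. Induction from a large index now gives $x_n\ge c\sqrt{\alpha_n}$ for a sufficiently small $c\in(0,\delta/(M+1)]$. Finally, (R) gives $\alpha_n\ge(1/\alpha_0+An)^{-1}$. $\square$

On the same problem, the choice $\lambda_n=1$ and $\alpha_n=1/(n+1)$, which Theorem 1.1 permits, gives $x_{n+1}=\beta_nx_n+\delta_n\alpha_n$ and hence $|x_n-x^*|=O(1/n)$.
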